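# Wasserstein Autoencoders Saturate: Bounded Width, No Spurious Minima and the Price of Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Point cloud autoencoders make optimal transport (OT) scalable by learning codes whose Euclidean distances imitate OT distances. Wasserstein Wormhole trains such a model with two losses, a stress on the codes and a reconstruction error. We ask whether both can be minimized at once when the latent width is unlimited, and show that they cannot. For the Sinkhorn divergence at any positive regularization, and for $W_2^2$ in dimension at least two, every fully supported population has a unique stress-optimal encoder, and this encoder uses finitely many coordinates. For sampled clouds with many points, the least excess loss achievable with a $\Lambda$-Lipschitz decoder has order exactly $\Lambda^{-2}$. The same mechanism helps optimization. On large cohorts, every second-order critical point of the stress is a global minimum once the width exceeds a constant independent of cohort size. These results rest on a width bound for general non-Euclidean distances, whose dependence on the covering number is sharp.

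## 1. Introduction

Comparing every pair in a large cohort of distributions by OT is expensive. A practical remedy is to encode each distribution once and compare the codes. Wasserstein Wormhole (Haviv et al., 2024) trains a transformer so that squared distances between codes match Sinkhorn divergences in least squares. A second network decodes each code back into its point cloud, which gives access to barycenters and interpolations.

The design suggests that the two tasks cooperate, since a code that records distances to all other clouds as well as possible might be expected to identify its cloud. For $W_2$ on the line this is so. Quantile functions have zero stress and are decoded without error. Elsewhere, OT distances are not Euclidean and some stress is unavoidable. Haviv et al. bound its size. We ask what happens to the encoder: *given unlimited width, does the stress-optimal encoder keep enough information to be decoded?*

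Here, we show that it does not. Although the space of clouds is infinite-dimensional, the optimal encoder stops at a finite width, for every fully supported population (Theorem 4.1). The reason is that a least-squares Euclidean fit to non-Euclidean data overestimates squared distances on average. Each new coordinate adds to this bias, and only finitely many coordinates improve the fit enough to compensate. A decoder must then read information from coordinates that the stress pushes toward zero, and we find the exact order of the resulting loss (Theorem 4.3).

Saturation also has a benefit. The stress is non-convex in the codes, which led Haviv et al. to compute its minimum through a convex problem over $N\times N$ matrices. We prove that the non-convex problem has no spurious local minima at a width that does not grow with $N$ (Theorem 4.2).

## 2. Prior Work

Learned Wasserstein embeddings with decoders go back to Courty et al. (2018). Known obstructions concern distortion (Andoni et al., 2018) or the failure of the triangle inequality for $\sqrt{S_\varepsilon}$ (Lavenant et al., 2026). They do not rule out decoding. Indeed, linearized OT embeds measures on a compact set into Hilbert space with a Hölder continuous inverse (Mérigot et al., 2020). Our obstruction comes from optimality for the stress.

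In multidimensional scaling (MDS), Tsang & Pereira (2014) and Sonthalia et al. (2021) showed that discarding positive eigenvectors can improve classical MDS (cMDS) on non-Euclidean matrices. The bias described above is the effect they identified, and we show that it caps the width uniformly in $N$. On metric measure spaces, cMDS is infinite-dimensional even for spheres (Adams et al., 2020; Kroshnin et al., 2022), and under mild assumptions it is almost everywhere injective (Kroshnin et al., 2022). Murray & Pickarski (2024) study population stress in a fixed target dimension. Our row-wise optimality condition is a version of their marginal problem.

For exactly Euclidean data of dimension $\ell$, the stress has no spurious second-order critical points at width of order $\ell+\sqrt{N\ell}$ (Criscitiello et al., 2026). This was improved to $2(\ell+1)$ (Criscitiello, 2026) and then to $\ell+1$ (Yan & Zhao, 2026). OT distances fall outside these theorems. For related semidefinite programs with generic costs, exact optimality holds at width of order $\sqrt N$ (Boumal et al., 2016), while constant width gives approximate optimality (Mei et al., 2017). We borrow the projected test directions of Mei et al. and obtain exact optimality at constant width for non-Euclidean data.

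## 3. Preliminaries

### 3.1 Optimal Transport

Let $\Omega\subset\mathbb R^d$ be compact and convex, with $0$ in its interior, rescaled to have diameter at most $1$. A *cloud* is an element of the compact space $\mathcal P(\Omega)$ of probability measures, metrized by $W_2$. For $\varepsilon\ge0$, set

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_\pi\int|z-z'|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),$$

$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu),$$

where $\pi$ ranges over couplings. Thus $S_0=W_2^2$. The divergence $S_\varepsilon$ is continuous and positive off the diagonal (Feydy et al., 2019), and it is at most $1$.

### 3.2 Multi-dimensional Scaling

A *population* is a Borel probability measure $\Pi$ of full support on a compact metric space $X$, together with a continuous symmetric function $D:X\times X\to[0,1]$ that vanishes on the diagonal. A *cohort* is the case $X=\{1,\dots,N\}$ with uniform $\Pi$.

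Integrals are taken against $\Pi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Pi)$ or $L^2(\Pi\otimes\Pi)$. Kernels are identified with integral operators, and $D_x$ denotes the row $D(x,\cdot)$. The *stress* of a Borel encoder $T:X\to\ell^2$ is

$$\mathcal L(T)=\iint\big(|Tx-Ty|^2-D(x,y)\big)^2,\qquad \mathcal L^*=\inf_T\mathcal L(T).$$

To obtain a convex problem with a solution, let $\mathcal C$ be the set of kernels

$$E(x,y)=|Tx-Ty|^2+\sigma(x)+\sigma(y),\tag{1}$$

where $|T|\in L^4$ and the *slack* $\sigma\in L^2$ is nonnegative and vanishes at atoms of $\Pi$. This is a closed convex cone (Lemma A.1). For a cohort it is the cone of Euclidean distance matrices. Let $\hat D$ be the projection of $D$ onto $\mathcal C$.

**Definition 3.1.** The *row error* at $x$ is $\|\hat D_x-D_x\|$, which has a continuous version (Lemma A.2). The *covering number* $M(t)$ is the least number of cells in a Borel partition of $X$ such that, within each cell,

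$$\omega(x,x'):=\max_y|D(x,y)-D(x',y)|\le t.$$

## 4. Optimal Wasserstein Encoders

Throughout this section, $D=S_\varepsilon$, the law $\Pi$ has full support on $\mathcal P(\Omega)$, and $(\varepsilon,d)\ne(0,1)$. The excluded case is that of quantile functions. No smoothness or genericity is assumed of $\Pi$.

**Theorem 4.1 (Finite Width).** *The stress has a minimizer $T$ among all encoders into $\ell^2$, unique up to isometry and null sets. It is Lipschitz for $W_2$, and its range spans an affine space of finite dimension $k$. Any $k+2$ points of $\Omega$ carry two clouds with disjoint supports and the same code.*

We call $k$ the *optimal width*. It remains bounded on finite samples. Recall that a *second-order critical point* has zero gradient and positive semidefinite Hessian, so every local minimum is one.

**Theorem 4.2 (Large Cohorts).** *There is a constant $K_\Pi$ with the following property. Draw $N$ clouds independently from $\Pi$. Almost surely, for all large $N$:*

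1. *The optimal width of the cohort lies between $k$ and $K_\Pi$.*
2. *For every $p\ge2K_\Pi$, every second-order critical point of the stress on $(\mathbb R^p)^N$ attains the optimal stress of the cohort.*

*Moreover, this optimal stress converges to $\mathcal L^*$, while the number of coordinates kept by cMDS tends to infinity.*

We now turn to decoding. Let $X_n$ be the space of uniform clouds of $n$ points. Let $\Pi_n$ be a law on $X_n$ induced by an almost everywhere positive density on $\Omega^n$, and suppose that $\Pi_n\to\Pi$ weakly. For example, if $\Pi$ is concentrated on positive densities, draw one density and sample $n$ points from it. For an encoder $U:X_n\to\ell^2$ and a decoder $\Gamma:\ell^2\to\mathcal P(\Omega)$, the reconstruction loss is

$$\mathcal L_{\rm dec}(U,\Gamma)=\int S_\varepsilon\big(x,\Gamma(Ux)\big)\,d\Pi_n(x).$$

**Theorem 4.3 (Price of Decoding).** *For every sufficiently large $n$, the population $\Pi_n$ has an optimal encoder $T_n$ of width at most $K_\Pi$, and there are constants $c,C>0$ such that:*

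1. *Every Borel decoder satisfies $\mathcal L_{\rm dec}(T_n,\Gamma)\ge c$.*
2. *For every $\Lambda\ge1$, with stress measured under $\Pi_n$,*

$$\frac{c}{\Lambda^2}\le\inf_{U,\Gamma}\Big[\mathcal L(U)-\mathcal L^*+\mathcal L_{\rm dec}(U,\Gamma)\Big]\le\frac{C}{\Lambda^2},$$

*where $U$ is any Borel encoder and $\Gamma$ is $\Lambda$-Lipschitz into $W_2$.*

The sum of the two losses therefore has infimum $\mathcal L^*$, and no autoencoder attains it. Coming within $\delta$ of it, for small $\delta$, requires a decoder whose Lipschitz constant is at least of order $\delta^{-1/2}$, whatever the architecture or width.

## 5. The Width of Non-Euclidean Distance Matrices

The results above follow from bounds for arbitrary populations. Suppose that every row error is at least $\rho>0$, and define

$$K=\left(\frac{64\,M(\rho^2/320)}{\rho^2}\right)^2.\tag{2}$$

**Theorem 5.1 (Upper Bound).** *The stress has a minimizer, unique up to isometry and null sets. It is Lipschitz for $\omega$ and has width at most $K$.*

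**Theorem 5.2 (Lower Bound).** *There are cohorts with $\rho=1/10$ and arbitrarily large optimal width $k\ge10^{-9}M(\rho^2/320)^2$. Hence the exponent of $M$ in (2) cannot be lowered.*

**Theorem 5.3 (No Spurious Minima).** *For a cohort and $p\ge2K$, every second-order critical point of the stress on $(\mathbb R^p)^N$ has stress $\mathcal L^*$.*

The upper bound comes from the mean overestimate in each row, $r(x)=\int(\hat D-D)(x,y)\,d\Pi(y)$. A Birman–Schwinger eigenvalue count bounds the width by $\frac14(\int1/r)^2$. On a small cell, the residual $\hat D-D$ is almost nonnegative, and this forces the integral of $1/r$ over the cell to be $O(\rho^{-2})$. At a second-order critical point the same count survives with a small error. A wide configuration must then leave a coordinate unused, which makes it optimal.

To apply these bounds to OT, we must show that no row is fitted exactly. We prove that one exact row would force $r$ to be constant along every translation of a cloud, and then to vanish everywhere. That would make $S_\varepsilon$ Euclidean, which it is not. Full proofs appear in the Supplementary Materials.

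## 6. Example: Rotating Pairs (Closed Form)

Saturation can be computed by hand for two-point clouds $\{\pm(\cos\phi,\sin\phi)\}$ with $\phi$ uniform. At angular difference $\theta$,

$$W_2^2=2-2|\cos\theta|=\frac8\pi\sum_{j\ge1}c_j(1-\cos2j\theta),\qquad c_j=\frac{(-1)^{j+1}}{4j^2-1},\qquad\sum_jc_j=\frac{\pi-2}4.$$

Classical MDS keeps every odd frequency and has infinite width. The optimal embedding is the planar circle with squared distances $\frac8\pi b(1-\cos2\theta)$, where $b=\frac\pi6-\frac29$.

To check this, work in units of $8/\pi$. The residual has row mean $r=\frac5{18}-\frac\pi{12}\approx0.0160$. Its eigenvalue is $(c_1-b)/2=r$ at the first frequency, and $c_j/2\le\frac1{70}<r$ at every higher one. These are the optimality conditions of Lemma A.1, which do not depend on the scale of $D$.

## 7. Discussion

We have shown that least-squares matching of OT distances selects its own finite latent width. Additional coordinates do not lower the optimal stress, but boundedly many of them remove all spurious local minima. Reconstruction needs information that the optimal encoder discards. This suggests reserving some latent coordinates for the decoder and leaving them out of the stress.

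The results have limits. Covering numbers of Wasserstein space are very large, and our proof that $\rho>0$ is not quantitative, so $K_\Pi$ is not a practical choice of width. The constants in Theorem 4.3 depend on $n$ and on the population. Theorem 5.3 concerns freely varying codes, and a network parametrization may introduce further critical points. It remains open whether a constant multiple of the optimal width $k$ already removes spurious minima for OT cohorts.

## Impact Statement

This work is theoretical, and we expect no direct societal harm from it.

---

# Supplementary Materials

## A. Structure of the Optimal Embedding

Given $E\in\mathcal C$ as in (1), we always center $T$ and put

$$a=|T|^2+\sigma,\qquad\bar a=\int a,\qquad G(x,y)=Tx\cdot Ty,\qquad\Sigma=\int T\otimes T.$$

Then $E(x,y)=a(x)+a(y)-2G(x,y)$. Since $G$ has zero row means, any two elements of $\mathcal C$ satisfy

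$$\|E-E'\|^2=2\|a-a'\|^2+2(\bar a-\bar a')^2+4\|G-G'\|^2.\tag{3}$$

Define the residual $R=E-D$, its row mean $r(x)=\int R_x$, and the operator $Qf=rf-Rf$. If $E'\in\mathcal C$ has coordinate functions $T'_i$ and slack $\sigma'$, then

$$\langle R,E'\rangle=2\sum_i\langle T'_i,QT'_i\rangle+2\int r\sigma'.\tag{4}$$

For cohorts, the next lemma is the classical characterization of the nearest Euclidean distance matrix (Glunt et al., 1990).

**Lemma A.1.** *The set $\mathcal C$ is a closed convex cone. An element $E$ equals $\hat D$ if and only if $Q\succeq0$ on $L^4$ and, almost everywhere, $r\ge0$, $r\sigma=0$ and $QT_i=0$ for all $i$. For a cohort, the conditions on $r$ follow from the others.*

*Proof.* Scaling and concatenating encoders shows that $\mathcal C$ is a convex cone. Suppose $E_j\to E$. By (3), $a_j\to a$ and $G_j\to G$ in $L^2$, with $G\succeq0$ and $G1=0$. Write $G=\sum_i\lambda_i\phi_i\otimes\phi_i$ with $\lambda_i>0$ and set $T=(\sqrt{\lambda_i}\phi_i)_i$. The trace is lower semicontinuous on positive operators, so for every Borel set $B$,

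$$\int_B|T|^2=\operatorname{tr}(1_BG1_B)\le\liminf_j\operatorname{tr}(1_BG_j1_B)\le\int_Ba.$$

Thus $\sigma=a-|T|^2\ge0$. At an atom $x$, the identity $E_j(x,x)=0$ passes to the limit and gives $\sigma(x)=0$. Hence $E\in\mathcal C$.

The projection onto a cone is characterized by $\langle R,E'\rangle\ge0$ for all $E'\in\mathcal C$, together with $\langle R,E\rangle=0$. By (4), the first condition says that $Q\succeq0$ and that $r\ge0$ off the atoms. At an atom, $\langle1_x,Q1_x\rangle=\Pi\{x\}\,r(x)$, so $r\geq 0$ there too. The second condition then says that every term of (4) vanishes for $E'=E$. Since $Q\succeq0$, this means $QT_i=0$ and $r\sigma=0$. ∎

For $E=\hat D$ we use the coordinates constructed in this proof, so that $\Sigma$ is injective on the latent space $H$. The possible rows of a new point form the set

$$\mathcal R=\big\{y\mapsto\alpha+a(y)-2t\cdot Ty\ :\ t\in H,\ \alpha\ge|t|^2\big\}\subset L^2(\Pi).$$

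This set is convex, and each element determines $(\alpha,t)$. It is closed, because along a convergent sequence $\alpha$ converges and $t$ has a weakly convergent subsequence.

**Lemma A.2.** *After changing $(T,a)$ on a null set, $\hat D_x$ is the projection of $D_x$ onto $\mathcal R$ for every $x\in X$. For every $x$, we have $r(x)\ge0$ and*

$$r(x)\sigma(x)=0,\qquad\int R(x,y)\,Ty\,d\Pi(y)=r(x)\,Tx.\tag{5}$$

*The maps $x\mapsto\hat D_x$ and $x\mapsto R_x$ are $1$-Lipschitz from $\omega$ to $L^2(\Pi)$.*

*Proof.* By Lemma A.1, (5) holds almost everywhere. Wherever it holds, an element $g\in\mathcal R$ with parameters $(\alpha,t)$ satisfies

$$\langle R_x,g-E_x\rangle=r(x)\big(\alpha-|t|^2+|t-Tx|^2\big).\tag{6}$$

This is nonnegative, so $\hat D_x$ is the projection for almost every $x$. Define $(a(x),Tx)$ at all other points as the parameters of the projection. The first-order conditions in the variables $\alpha-|t|^2\ge0$ and $t$ give $r\ge0$ and (5) everywhere. Finally, a projection onto a closed convex set is nonexpansive, and so is the identity minus that projection. ∎

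Write $\bar D(x)=\int D_x$. Expanding the definition of $r$ and equation (5) gives

$$r=a+\bar a-\bar D,\qquad\big(r(x)+2\Sigma\big)Tx=b(x):=\int\big(a(y)-D(x,y)\big)Ty\,d\Pi(y).\tag{7}$$

In particular, $T$ is continuous on the open set $\{r>0\}$. Equations (5)–(7) also hold at any critical point of the stress of a cohort, since there $\sigma=0$ and $QT_i=0$.

**Lemma A.3.** *For $E=\hat D$, and at any critical point for a cohort,*

$$\|E\|,\|R\|\le1,\qquad\operatorname{tr}\Sigma\le\bar a\le\tfrac12,\qquad a\le2,\qquad0\le E\le8,\qquad r\le\tfrac52.$$

*Proof.* By (4) and (5), $\langle R,E\rangle=0$, so $\|R\|^2+\|E\|^2=\|D\|^2\le1$. Equation (3) with $E'=0$ gives $\|a\|^2\le\frac12$ and $\bar a\le\frac12$. As $T$ is centered, we may replace $D$ by $D-\frac12$ in $b$, so $|b|\le(\|a\|+\frac12)\sqrt{\bar a}<1$. If $a(x)>1$, then $r(x)\ge a(x)-1>0$, and hence $a(x)=|Tx|^2$. Now (7) gives $(a(x)-1)\sqrt{a(x)}<1$, so $a(x)\le2$. The other bounds follow. ∎

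**Lemma A.4.** *Let $E'\in\mathcal C$ and $\delta=\|E'-\hat D\|$. If $|t'|^2\le\alpha\le2$, the function $\alpha+a'-2t'\cdot T'$ lies within $\delta+2\sqrt\delta$ of $\mathcal R$.*

*Proof.* By polar decomposition, the operators $t\mapsto t\cdot T$ and $G^{1/2}$ map centered closed balls of equal radius onto the same set. The same holds for $T'$ and $G'$. Operator monotonicity of the square root and (3) give $\|G^{1/2}-G'^{1/2}\|_{\rm op}\le\sqrt{\delta/2}$. So some $t$ with $|t|\le|t'|$ satisfies $\|t\cdot T-t'\cdot T'\|\le\sqrt\delta$. Also $\|a-a'\|\le\delta$. ∎

## B. Bounds on the Width

### B.1 Upper Bound

Note that $\rho\le1$ by Lemma A.3. Put $\eta=\rho^2/320$ and fix a partition into $M=M(\eta)$ cells. Within a cell, $D\le\omega\le\eta$.

**Lemma B.1.** *Let $R$ be a symmetric kernel with $-D\le R\le8$ and $\|R\|\le1$, and let $s\le\frac72$ be a bounded function. Suppose that:*

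- *(i) $\int sf^2-\langle f,Rf\rangle\ge-\eta\|f\|_1^2$ for every bounded $f$;*
- *(ii) $\|Rf\|\ge\rho/2$ for every bounded probability density $f$ supported in one cell.*

*Then $s>0$ almost everywhere and $\int1/s\le2\sqrt K$. Moreover, a space of mean-zero functions in $L^2$ on which $\int sf^2\le-\langle f,Df\rangle$ has dimension at most $K$.*

*Proof.* Take $f$ as in (ii), and set $\alpha=\rho/16$ and $\phi=f+\alpha Rf/\|Rf\|$. Then $\|\phi\|_1\le2$ and

$$\int s\phi^2\le2\int s_+f^2+7\alpha^2,\qquad-\langle\phi,R\phi\rangle\le\eta-\alpha\rho+\alpha^2.$$

Applying (i) to $\phi$ yields

$$2\int s_+f^2\ge\alpha\rho-8\alpha^2-5\eta=\rho^2/64.$$

For a cell $B$ of positive measure and $\tau>0$, let $I=\int_B(s_++\tau)^{-1}$ and $f=I^{-1}(s_++\tau)^{-1}1_B$. Then $\int s_+f^2\le1/I$, so $I\le128/\rho^2$. Letting $\tau\to0$ and summing over cells gives $s>0$ almost everywhere and $\int1/s\le128M/\rho^2=2\sqrt K$.

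The kernel $(\frac12-D(x,y))/\sqrt{s(x)s(y)}$ therefore has squared Hilbert–Schmidt norm at most $\frac14(\int1/s)^2\le K$. For $f$ in the given space, its quadratic form at $g=\sqrt s\,f$ equals $-\langle f,Df\rangle\ge\|g\|^2$. Each member of an orthonormal family of such $g$ contributes at least $1$ to the squared norm. ∎

*Proof of Theorem 5.1.* Take $E=\hat D$ and $s=r$. Condition (i) holds because $Q\succeq0$. For (ii), $Rf=\int f(x)R_x\,d\Pi(x)$ lies within $\eta$ of any row of $R$ from the cell, so $\|Rf\|\ge\rho-\eta$.

A finite linear combination $f$ of the $T_i$ has mean zero and satisfies $Qf=0$. Hence

$$\int rf^2=\langle f,Rf\rangle=-2\langle f,Gf\rangle-\langle f,Df\rangle.\tag{8}$$

Lemma B.1 gives $\dim H\le K$. It also gives $r>0$ almost everywhere, so $\sigma=0$ almost everywhere and $T$ minimizes the stress. Any other minimizer has squared distances $\hat D$, hence the same Gram kernel by (3), and so is isometric to $T$. Finally, $\Sigma$ is invertible on the finite-dimensional space $H$, and

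$$2|\Sigma^{1/2}(Tx-Tx')|\le\|\hat D_x-\hat D_{x'}\|\le\omega(x,x').\qquad∎$$

### B.2 Lower Bound

*Proof of Theorem 5.2.* Let $q\equiv1\pmod4$ be prime and let $\chi$ be the quadratic character of $\mathbb F_q$. Paley's matrix $(\chi(u-w))_{u,w}$ is symmetric, has zero trace and row sums, and has square $qI-\mathbf 1\mathbf 1^\top$. The projection $P_2$ onto its $\sqrt q$-eigenspace thus has rank $(q-1)/2$, and $|P_2(e_u-e_w)|^2=1-\chi(u-w)/\sqrt q$ for $u\ne w$.

Let $m$ be the least even integer above $16000\sqrt q$, and put $\tau=\sqrt q/(8m)$. Choose $v\in\{\pm1\}^m$ with zero sum, and let $P_1$ project onto $\{\mathbf 1,v\}^\perp$. On $X=\{1,\dots,m\}\times\mathbb F_q$, define

$$T(i,u)=\big(\tfrac12P_1e_i,\ \sqrt{2\tau}\,P_2e_u\big),\qquad R\big((i,u),(j,w)\big)=\tfrac18(1_{i=j}-v_iv_j)+\tau\chi(u-w).$$

Let $D$ be the squared distances of $T$ minus $R$. Then $D=D_1(i,j)+D_2(u,w)$, where both terms vanish on the diagonal, $0\le D_1\le\frac58$ and $0\le D_2\le4\tau$.

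The row mean of $R$ is $r=1/(8m)$. On functions of $i$, the operator $R$ acts as $r(I-vv^\top)$. On mean-zero functions of $u$, its eigenvalues are $\pm\tau/\sqrt q=\pm r$. It vanishes on the orthogonal complement of these two spaces. Hence $Q\succeq0$ and $QT_i=0$, so $T$ is optimal by Lemma A.1.

Every row error is at least $\frac18\sqrt{1-1/m}\ge\frac1{10}$. Since $4\tau\le1/32000=\rho^2/320$, the $m$ sets with fixed $i$ are admissible cells. The width is $m-2+(q-1)/2\ge10^{-9}m^2$. ∎

## C. Optimality of Second-Order Critical Points

*Proof of Theorem 5.3.* Let $T:X\to\mathbb R^p$ be a centered second-order critical point. In this section $E,R,r,Q,G,\Sigma$ refer to $T$. Rotate so that $\Sigma$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_p$. Expanding $\mathcal L(T+hV)$ to second order gives, for every $V:X\to\mathbb R^p$,

$$\sum_j\langle V_j,QV_j\rangle+\iint\big((Tx-Ty)\cdot(Vx-Vy)\big)^2\ge0.\tag{9}$$

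We verify the hypotheses of Lemma B.1.

**The configuration is nearly optimal.** Take $V=fe_j$ in (9) and average over $j$:

$$\langle f,Qf\rangle+\frac1p\iint E(x,y)\big(f(x)-f(y)\big)^2\ge0.\tag{10}$$

Summing (10) over the coordinates $f$ of the optimal encoder gives $-\langle R,\hat D\rangle\le\frac2p\langle E,\hat D\rangle\le\frac2p$. Since $\langle R,E\rangle=\langle\hat D-D,\hat D\rangle=0$,

$$\delta^2:=\|E-\hat D\|^2=-\langle R,\hat D\rangle-\langle\hat D-D,E\rangle\le2/p.$$

As $p\ge2K\ge8192/\rho^4$, we have $\delta\le\rho^2/64$.

**Condition (ii).** The distance from $D_x$ to the set $\mathcal R$ of the optimal encoder is at least $\rho$. Lemma A.4, applied to the row $E_x$, gives

$$\|R_x\|\ge\rho-\delta-2\sqrt\delta\ge0.73\rho.$$

Taking $f=1_x$ in (10) gives $r(x)\ge-5/p$. Two applications of (6) then give

$$\langle R_x-R_{x'},E_x-E_{x'}\rangle=-\big(r(x)+r(x')\big)E(x,x')\le80/p.$$

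Expanding $\|D_x-D_{x'}\|^2$ with $D=E-R$, we find that within a cell

$$\|R_x-R_{x'}\|\le\sqrt{\eta^2+160/p}\le0.15\rho.$$

Condition (ii) follows.

**Condition (i).** Put $i=\lfloor K\rfloor+1$. Let $W$ be the span of the last $q=p-i$ coordinate axes, so that $q-1\ge K-2\ge12/\eta$. For each $x$, let $P_x$ be the orthogonal projection onto a $(q-1)$-dimensional subspace of $W$ orthogonal to $Tx$. Then $q-2\le\operatorname{tr}(P_xP_y)\le q-1$.

Apply (9) to $Vx=f(x)P_xe$ and sum over an orthonormal basis of vectors $e$. The first terms sum to

$$(q-1)\int rf^2-\iint R(x,y)f(x)f(y)\operatorname{tr}(P_xP_y)\le(q-1)\langle f,Qf\rangle+8\|f\|_1^2.$$

Because $P_xTx=0$, the second terms sum to

$$\iint\big|f(x)P_xTy+f(y)P_yTx\big|^2\le2(q-1)\lambda_i\|f\|^2+4\|f\|_1^2.$$

Here we used $\operatorname{tr}(P_x\Sigma)\le(q-1)\lambda_i$ and $|T|^2\le2$. Dividing by $q-1$ proves (i) for $s=r+2\lambda_i\le\frac72$.

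**Conclusion.** Suppose $\lambda_i>0$. Then $T_1,\dots,T_i$ span an $i$-dimensional space on which $\langle f,Gf\rangle\ge\lambda_i\|f\|^2$. Identity (8) holds on this space and gives $\int sf^2\le-\langle f,Df\rangle$. This contradicts Lemma B.1, since $i>K$.

Hence $\lambda_i=0$ and the last coordinate of $T$ vanishes. We finish with the standard rank-deficiency argument (Journée et al., 2010). Taking $V=fe_p$ in (9) gives $Q\succeq0$, so $E=\hat D$ by Lemma A.1. ∎

## D. No Cloud Is Embedded Exactly

We return to $E=\hat D$. Call a continuous path $(x_s)_{0\le s\le s_1}$, with $s_1>0$, *flat* if there are functions $u,v$ and a constant $\kappa>0$ such that

$$D(x_s,y)=u(y)+s\,v(y)+\kappa s^2\qquad\text{for all }s\text{ and all }y\in X.$$

**Lemma D.1.** *Suppose that some point $o$ has row error zero. Then $r$ is constant on every flat path. If that constant is positive, it is determined by $\kappa$ and the function $v-v(o)$.*

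*Proof.* For almost every $y$ we have $D(o,y)=\hat D(o,y)\ge\sigma(o)$. Letting $y\to o$ gives $\sigma(o)=0$. With $Yx=Tx-To$, it follows that

$$|Yy|^2+\sigma(y)=D(o,y)\tag{11}$$

almost everywhere. On the open set $\{r>0\}$, the map $Y$ is continuous and $\sigma=0$. So (11) holds at every point of that set.

Define $A:H\to L^2(\Pi)$ by $(At)(y)=t\cdot Yy$, and put

$$F_x(y)=\tfrac12\big(D(o,x)+D(o,y)-D(x,y)\big),\qquad Z_\lambda=(A^*A+\lambda)^{-1}A^*.$$

Suppose $r(x)=2\lambda>0$. By (11), $R_x=2(F_x-AYx)$, and by (5), $A^*R_x=2\lambda Yx$. Solving these gives $Yx=Z_\lambda F_x$ and $R_x=2\lambda(AA^*+\lambda)^{-1}F_x$. The identities $\int R_x=2\lambda$ and (11) now read

$$\big\langle1,(AA^*+\lambda)^{-1}F_x\big\rangle=1,\qquad|Z_\lambda F_x|^2=D(o,x).\tag{12}$$

Along a flat path, $F_{x_s}=g+sh$ for a fixed $g$ and $h=\frac12(v(o)-v)$. Define real-analytic functions on $(0,\infty)$ by

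$$\alpha(\lambda)=1-\big\langle1,(AA^*+\lambda)^{-1}g\big\rangle,\qquad\beta(\lambda)=\big\langle1,(AA^*+\lambda)^{-1}h\big\rangle.$$

If $r(x_s)=2\lambda>0$, the first equation of (12) says $\alpha=s\beta$. Multiplying the second by $\beta^2$ eliminates $s$:

$$|Z_\lambda(\beta g+\alpha h)|^2=u(o)\beta^2+v(o)\alpha\beta+\kappa\alpha^2.\tag{13}$$

If $r$ is not constant on the path, then by continuity (13) holds on an interval of positive $\lambda$. By analyticity it holds for all $\lambda>0$. As $\lambda\to\infty$, we have $\alpha\to1$, $\beta\to0$ and $Z_\lambda\to0$. This gives $\kappa=0$, a contradiction.

If $r$ equals $2\lambda>0$ on the path, comparing coefficients of $s^2$ in (12) gives $|Z_\lambda h|^2=\kappa$. By the spectral theorem, the left side is either identically zero or strictly decreasing in $\lambda$. Thus $h$ and $\kappa$ determine $\lambda$. ∎

**Lemma D.2.** *If $r\equiv0$, then $\sum_{i,j}c_ic_jD(x_i,x_j)\le0$ whenever $\sum_ic_i=0$.*

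*Proof.* Here $0\preceq Q=-R\preceq I$. For a bounded probability density $f$, it follows that $\|Rf\|^2\le-\langle f,Rf\rangle\le\langle f,Df\rangle$. Normalized indicators of balls shrinking to $x$ give $R_x=0$. So $D=\hat D$, and $\langle f,Df\rangle=-2\langle f,Gf\rangle\le0$ for every mean-zero $f$. Apply this to combinations of normalized indicators of balls shrinking to the $x_i$. ∎

*Proof of Theorem 4.1.* Suppose that a cloud $o$ has row error zero, and fix a unit vector $e$. If $\mu$ is supported in the interior of $\Omega$, its translates $\mu_s$ by $se$ remain in $\mathcal P(\Omega)$ for small $s$. Writing $m_\mu$ for the mean and translating the couplings, we get

$$S_\varepsilon(\mu_s,\nu)=S_\varepsilon(\mu,\nu)+2s\,e\cdot(m_\mu-m_\nu)+s^2.$$

This is a flat path with $\kappa=1$ and $v(\nu)-v(o)=2e\cdot(m_o-m_\nu)$. Neither depends on $\mu$. By Lemma D.1, $r$ takes at most one positive value on this dense set of clouds. Since $r$ is continuous, $\mathcal P(\Omega)$ is connected and $r(o)=0$, we conclude that $r\equiv0$.

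It remains to contradict Lemma D.2. For $\varepsilon>0$ we use the pairs $\nu_s=\frac12(\delta_{se}+\delta_{-se})$, as do Lavenant et al. (2026). By symmetry, the normalized Gibbs kernel is the optimal coupling, so

$$\mathrm{OT}_\varepsilon(\nu_s,\nu_t)=s^2+t^2-\varepsilon\log\cosh(2st/\varepsilon).\tag{14}$$

Take $s=0,h,2h$ with weights $3,-4,1$. Since $\log\cosh z=z^2/2-z^4/12+O(z^6)$, the quadratic form equals $192h^8/\varepsilon^3+O(h^{12})$. This is positive for small $h$.

For $\varepsilon=0$ and $d\ge2$, take four pairs of radius $h$ at angles $0,\frac\pi4,\frac\pi2,\frac{3\pi}4$ in a plane, with weights $1,-1,1,-1$. The form equals $8(\sqrt2-1)h^2>0$.

Thus no row error vanishes. By compactness their minimum $\rho$ is positive, and Theorem 5.1 applies.

For the Lipschitz claim, glue a coupling of $(\mu,\nu)$ to an optimal coupling of $(\mu,\mu')$, as in Eckstein & Nutz (2022). The entropy term does not increase, by data processing, and the cost changes by at most $2W_2(\mu,\mu')$. Accounting for the self-transport term gives $\omega\le4W_2$.

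Finally, the topological Radon theorem (Bajmóczy & Bárány, 1979) states that a continuous map from the $(k+1)$-simplex to $\mathbb R^k$ identifies points of two disjoint faces. Apply it to the clouds carried by $k+2$ given points. ∎

## E. Passing to Large Cohorts

Keep $\Pi$ and $\rho$ from the preceding proof, and set

$$K_\Pi=\big(256\,M(\rho^2/1280)/\rho^2\big)^2.$$

**Lemma E.1.** *Consider a sequence of populations $(X',\Pi')$, each with a continuous map $\iota:X'\to X=\mathcal P(\Omega)$ and with $D'(x',y')=D(\iota x',\iota y')$. Suppose that $\iota_\#\Pi'\to\Pi$ weakly. Eventually all their row errors are at least $\rho/2$, so Theorems 5.1 and 5.3 apply with $K\le K_\Pi$. Their optimal widths are eventually at least $k$, and their optimal stresses converge to $\mathcal L^*$.*

*Proof.* Weak convergence provides couplings $\gamma$ of $\Pi$ and $\Pi'$ with

$$w^2:=\int\omega(x,\iota x')^2\,d\gamma\longrightarrow0.$$

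Lift all kernels to $(X\times X',\gamma)$. We claim that the lift of $\hat D$ is the projection of the lift of $D$. It lies in the cone, because atoms of $\gamma$ project to atoms of $\Pi$. If $\bar f$ is the conditional expectation of $f$ given $x$, then $r\ge0$ and Jensen's inequality give

$$\int rf^2\,d\gamma-\langle\bar f,R\bar f\rangle\ge\langle\bar f,Q\bar f\rangle\ge0.$$

The other conditions of Lemma A.1, whose proof does not use full support, are inherited. The same argument applies to $\hat D'$.

The lifts of $D$ and $D'$ are within $2w$ in $L^2$, and so are their projections. Fix $x'\in X'$. By Lemma A.4, the lifted row $\hat D'_{x'}$ is within $2w+2\sqrt{2w}$ of the lift of $\mathcal R$. The lifted row $D'_{x'}$ is within $w$ of the lifted row $D_{\iota x'}$, whose distance from that set is at least $\rho$. So the row error at $x'$ is at least $\rho-3w-2\sqrt{2w}$. Covering numbers of $X'$ are at most those of $X$, by pulling back partitions.

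By (3), the lifted Gram operators differ by at most $w$, so the rank is eventually at least $k$. Distance to a cone is $1$-Lipschitz, so the square roots of the optimal stresses differ by at most $2w$. ∎

*Proof of Theorem 4.2.* Empirical measures converge weakly to $\Pi$ almost surely. Lemma E.1 therefore gives every claim except the one about cMDS.

The number of coordinates kept by cMDS is the largest dimension of a space of zero-sum weights on which $-D$ is positive definite. A large sample approximates any fixed finite set of clouds, so it suffices to make this dimension arbitrarily large on finite sets. For $\varepsilon=0$, discretize the odd frequencies of Section 6, at a small radius. For $\varepsilon>0$, use the clouds $\nu_s$, with weights given by divided differences of orders $2,6,\dots,4j-2$ at nodes tending to $s=0$. By (14), the resulting $j\times j$ matrix of $-D$ tends to a diagonal matrix. Its diagonal is positive because the Taylor coefficients of $\log\cosh$ at these orders are positive. ∎

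## F. The Price of Decoding

Fix $n$ large enough that Lemma E.1 applies to $\Pi_n$ and $nd>256K_\Pi$. In this section $T,R,r,Q$ refer to the optimum for $\Pi_n$.

By Lemmas A.3 and B.1, the kernel $B(x,y)=R(x,y)/\sqrt{r(x)r(y)}$ has squared Hilbert–Schmidt norm at most $64(\int1/r)^2\le256K_\Pi$. For $g=\sqrt r\,f$ with $f\in L^4$, we have $\langle f,Qf\rangle=\langle g,(I-B)g\rangle$. Such $g$ are dense in $L^2$, so $B\preceq I$.

The kernel of $I-B$ thus has an orthonormal basis $g_1,\dots,g_m$ with $m<nd$. By compactness of $B$, there is $\theta>0$ such that $I-B\succeq\theta I$ on its orthogonal complement. Put $f_l=g_l/\sqrt r$ and $\Phi=(f_1,\dots,f_m)$. Each $f_l$ lies in $L^1$ by Cauchy–Schwarz, and we choose the version $f_l=Rf_l/r$ on $\{r>0\}$.

**Lemma F.1.** *The map $\Phi$ is not injective on any set of full measure.*

*Proof.* Let $O$ be the set of tuples $z\in\Omega^n$ of distinct interior points whose cloud $x_z$ has $r(x_z)>0$. It is open and nonempty.

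For $f\in L^1$, the function $z\mapsto\int D(x_z,y)f(y)\,d\Pi_n(y)$ is $C^1$ on $O$. When $\varepsilon>0$, optimal couplings are unique, so $D$ is $C^1$ in the points, with bounded gradient, by Danskin's theorem. When $\varepsilon=0$ and $z\in O$, ties between permutations occur only for $y$ in finitely many hyperplanes. For almost every $y$, the integrand is then smooth near $z$, and $D$ is uniformly Lipschitz. Dominated convergence proves the claim in both cases.

In particular, $b$ and $\bar D$ are $C^1$ on $O$. By (7), $r$ solves

$$r-|(r+2\Sigma)^{-1}b|^2-\bar a+\bar D=0.$$

The left side has derivative at least $1$ in $r$. The implicit function theorem shows that $r$ is $C^1$, and hence so are $T$, $a$, $Rf_l$ and $\Phi$.

Choose a point of $O$ where the derivative of $\Phi$ has maximal rank. Since $m<nd$, the constant rank theorem gives a $C^1$ chart in which $\Phi$ does not depend on the last coordinate. Shrink the chart to a box on which $z\mapsto x_z$ is injective. The density is positive, so by Fubini's theorem a set of full measure contains two points of the box that differ only in that coordinate. ∎

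*Proof of Theorem 4.3.* Since $S_\varepsilon$ is continuous and positive off the diagonal of a compact space, reconstruction losses tending to zero force the reconstructions to converge to $x$ in probability. On the other hand, no sequence of functions of $\Phi(x)$ can converge to $x$ in probability. A subsequence would converge almost everywhere, making $\Phi$ injective on a set of full measure.

Because $QT_i=0$, the encoder $T$ is a linear function of $\Phi$. This proves the first claim.

For the lower bound in the second claim, let $U$ have finite stress, so that its squared distances form a kernel $E_U\in\mathcal C$. Let $\tilde U$ be obtained by projecting each coordinate of $U$ onto $\operatorname{span}(f_1,\dots,f_m)$ in $L^2(r\,d\Pi_n)$. Then $\tilde U$ is a linear function of $\Phi$, and by (4),

$$\mathcal L(U)-\mathcal L^*=\|E_U-\hat D\|^2+2\langle R,E_U\rangle\ge4\theta\int r\,|U-\tilde U|^2.\tag{15}$$

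If the lower bound fails for every $c>0$, there are $\Lambda_j\ge1$, encoders $U_j$ and $\Lambda_j$-Lipschitz decoders $\Gamma_j$ with

$$\Lambda_j^2\big[\mathcal L(U_j)-\mathcal L^*+\mathcal L_{\rm dec}(U_j,\Gamma_j)\big]\longrightarrow0.$$

Then $\Gamma_j(U_jx)\to x$ in probability. By (15) and $r>0$ almost everywhere, also $\Lambda_j|U_j-\tilde U_j|\to0$ in probability. Hence $\Gamma_j(\tilde U_jx)\to x$ in probability, which we have just excluded.

For the upper bound we use Almgren's embedding (De Lellis & Spadaro, 2011, Theorem 2.1). The space of unordered $n$-tuples in $\mathbb R^d$, with the metric $W_2$, admits a bi-Lipschitz embedding $\xi$ into a Euclidean space, and its image is a Lipschitz retract. Compose the retraction, $\xi^{-1}$ and the pointwise projection onto $\Omega$. This gives a map $\Psi$, with some Lipschitz constant $\Lambda_0$, such that $\Psi(\xi x)=x$ on $X_n$. Set

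$$Ux=\Big(Tx,\ \frac{\Lambda_0}{\Lambda}\,\xi x\Big),\qquad\Gamma(t,u)=\Psi\Big(\frac{\Lambda}{\Lambda_0}u\Big).$$

The decoder is $\Lambda$-Lipschitz and reconstructs every cloud exactly. Squared code distances differ from $\hat D$ by $O(\Lambda^{-2})$ uniformly, so $\mathcal L(U)-\mathcal L^*\le C\Lambda^{-2}$. ∎
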